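# Linear Convergence in Bilevel Optimization without a Model of the Follower: The Optimal Rate Is exp(−Θ(k/log k))

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Pu, Chen and Wu proved that a single-loop algorithm for strongly-convex-strongly-convex (SC-SC) bilevel optimization converges linearly, at a rate independent of the dimension. Its upper-level controller uses the Hessians of the lower-level objective. This paper asks whether such a model is necessary. The follower runs gradient descent on a private objective, and the leader can only act and observe. Under standard smoothness assumptions, we show that the optimal dimension-free error of a deterministic leader after $k$ rounds is $\exp(-\Theta(k/\log k))$. The upper bound is attained by a leader that observes only its own cost. The lower bound holds even if the leader has a scalar decision, knows its own objective, and sees the follower's entire state. For an $n$-dimensional follower, linear convergence is possible, and the best rate with a dimension-free prefactor is $\rho=1-\Theta(1/\log n)$.

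## 1. Introduction

In incentive design and other leader-follower problems, the two levels of a bilevel program belong to different agents (Liu et al., 2022). The leader chooses $\omega\in\mathbb R^m$, the follower chooses $v\in\mathbb R^n$, and the problem is

$$
\begin{aligned}
\text{minimize}_\omega\quad & f(\omega,v) &&\textit{(upper-level problem)}\\
\text{s.t.}\quad & v\in\arg\min_v g(\omega,v) &&\textit{(lower-level problem).}
\end{aligned}\tag{1}
$$

**Table 1.** Guarantees in terms of the number $k$ of interactions. The cited works use different assumptions.

| Method | Leader's information | Condition | Error |
|---|---|---|---|
| Li et al. (2024) | $\nabla f$, Hessians of $g$ | SC-SC | $\mathcal O(\rho^k)$ |
| Li and Han (2023) | $f$, inexact best responses | SC-SC | linear, up to a residual |
| He et al. (2022) | realized cost | nonconvex | polynomial, up to a residual |
| Maheshwari et al. (2023) | $f$, follower's iterates | nonconvex | polynomial |
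| **Theorem 1(a)** | **realized cost** | **SC-SC** | $\le C\exp(-ck/\log(2+\min\{k,n\}))$ |
| **Theorem 1(b)** | **$f$, follower's iterates** | **SC-SC, $n\ge2k^2$** | $\ge\exp(-Ck/\log k)$ |

Most complexity results for (1) allow derivatives of $g$ to be evaluated. This includes the double-loop method of Ghadimi and Wang (2018), the single-loop method of Hong et al. (2023), and the condition-number bounds of Ji and Liang (2023) and Chen et al. (2025). Li et al. (2024) regard the single-loop iteration as a feedback interconnection and prove linear convergence by the small-gain theorem. In their scheme the follower just runs gradient descent, so it could be an autonomous agent. The leader, however, needs that agent's Hessians.

Without a model, the leader must probe the follower. At distance $\varepsilon$ from the solution, a useful finite difference requires cost values accurate to order $\varepsilon^2$, while each move creates a transient of order $\varepsilon$. One can wait for the transient to decay, as in sampled-data extremum seeking (Teel and Popović, 2001). This costs order $\log(1/\varepsilon)$ rounds per gradient step and gives the rate $\exp(-c\sqrt k)$. Identifying the transient instead is an old idea (Bamberger and Isermann, 1978), but a nonlinear follower makes every identified model go out of date.

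The closest positive result is due to Yilmaz et al. (2024). They give local exponential convergence of continuous-time extremum seeking for a fixed smooth plant with a $C^4$ steady-state cost. It does not provide a uniform rate under the smoothness usually assumed in bilevel optimization.

**Main contributions:** First, we construct a model-free leader with error $\exp(-ck/\log k)$ in every dimension. It refreshes the $t$-th step-response coefficient once in every $\Theta(t)$ gradient steps. Second, we prove that no deterministic leader does better. The hard instances satisfy the assumptions of Li et al. (2024), so the model is essential to their dimension-free linear rate. Third, we show that the best uniform linear rate for an $n$-dimensional follower is $1-\Theta(1/\log n)$.

Several classical ideas enter the proofs. The schedule resembles the restart sequence of Luby et al. (1993). The adversary is a resisting oracle (Nemirovski and Yudin, 1983). Lemma 7(b) is a quantitative relative of the discrepancy argument of Massey (1969). Obtaining a logarithm by charging each dyadic time scale separately follows Pătraşcu and Demaine (2006).

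**Notation:** Vector norms are Euclidean, and matrices and higher derivatives carry operator norms. Positive constants $c,C,C_1,\dots$ depend only on the parameters $m,\mu,L,\beta$ below, and never on $n$ or the horizon. Unnumbered constants may change between lines.

## 2. Preliminary

### 2.1 The Leader-Follower Loop

The follower starts at $v_0=0$. In round $k=0,1,\dots$ the leader plays $\omega_k$ and incurs the cost $J_k=f(\omega_k,v_k)$. The follower then updates

$$
v_{k+1}=v_k-\beta\nabla_vg(\omega_k,v_k).\tag{2}
$$

A *cost-feedback leader* chooses $\omega_k$ as a function of $J_0,\dots,J_{k-1}$. A *state-feedback leader* knows $f$ and chooses $\omega_k$ as an arbitrary function of $v_0,\dots,v_k$. Both know $m,\mu,L,\beta$, and neither knows $g$. Every cost-feedback leader is also a state-feedback leader.

### 2.2 Assumptions

Fix $m\ge1$, $0<\mu\le1/10$, $L\ge2$ and $0<\beta\le1/L$. Write $v_*(\omega)=\arg\min_vg(\omega,v)$ and $f_*(\omega)=f(\omega,v_*(\omega))$. Let $\omega^*$ minimize $f_*$, and put $v^*=v_*(\omega^*)$.

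**Assumption 1.** The function $g$ is twice continuously differentiable and $\mu$-strongly convex in $v$. The maps $\nabla_vg$, $\nabla^2_{\omega v}g$ and $\nabla^2_{vv}g$ are $L$-Lipschitz, and $\|v_*(0)\|\le1$.

**Assumption 2.** The gradient $\nabla f$ is $L$-Lipschitz, and $\|\nabla_vf(0,0)\|\le L$. The function $f_*$ is $\mu$-strongly convex, and $\|\omega^*\|\le1$.

Let $\mathcal P_n$ be the class of such problems with $v\in\mathbb R^n$. By the implicit function theorem, the Jacobian $Dv_*$ is bounded and Lipschitz. Hence $\nabla f_*$ is $L_*$-Lipschitz on $\{\|\omega-\omega^*\|\le2\}$ for some constant $L_*\ge\mu$.

**Remark 1.** Lipschitz Hessians of $g$ are the usual smoothness requirement in bilevel optimization (Ghadimi and Wang, 2018). Our lower bound concerns this class. It makes no claim for smaller classes with uniform bounds on higher derivatives, where superlinear outer iterations are available.

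## 3. Main Results

Sections 3.1 and 3.2 give the upper bound. Sections 3.3 and 3.4 construct the hard problems. Section 3.5 bounds the time a leader must spend at one time scale, and Section 3.6 combines the results.

### 3.1 The Dynamical System

Put $q=1-\beta\mu$ and $\tau=q^{1/4}$. Let $\Delta_k=\omega_k-\omega_{k-1}$ for $k\ge1$, and $\Delta_k=0$ otherwise. Define

$$
A=I-\beta\nabla^2_{vv}g(\omega^*,v^*),\qquad B=Dv_*(\omega^*),\qquad N=\nabla_vf(\omega^*,v^*)^\top .
$$

The row vectors $p_t=-NA^tB$ describe the transient of the linearized loop, and $\|p_t\|\le Cq^t$. The next lemma shows that the linearization error also decays while the input is held constant.

**Lemma 1.** Let $\delta(\cdot)$ be positive and nonincreasing, with $\delta(0)=1$ and $\delta(j-t)\le2\tau^{-t/2}\delta(j)$ for $0\le t\le j$. Suppose $\|\omega_j-\omega^*\|\le2\delta(j)$ for all $j\le k$. Then $\|v_k-v^*\|\le C\delta(k)$. If moreover $\omega_{k-t_0}=\dots=\omega_k$, then

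$$
\Big|J_k-f_*(\omega_k)-\sum_{t\ge0}p_t\Delta_{k-t}\Big|\le C\tau^{2t_0}\delta(k)^2 .
$$

*Proof.* The first claim follows by iterating $\|v_{j+1}-v^*\|\le q\|v_j-v^*\|+\|\omega_j-\omega^*\|$.

As in Li et al. (2024), use the tracking error $\xi_j=v_j-v_*(\omega_j)$ as the state. Integrating derivatives along segments gives

$$
\xi_{j+1}=A_j\xi_j-B_{j+1}\Delta_{j+1},\qquad J_j-f_*(\omega_j)=N_j\xi_j .
$$

Here $\|A_j\|\le q$, and $A_j,B_j,N_j$ are within $C\delta(j)$ of $A,B,N$. After unrolling, the coefficient of $\Delta_{k-t}$ differs from $p_t$ by at most $C(t+1)q^t\delta(k-t)$. Also $\|\Delta_j\|\le C\delta(j)$, and $\Delta_{k-t}=0$ for $t<t_0$. The error is therefore at most

$$
Cq^k+C\sum_{t=t_0}^{k}(t+1)q^t\delta(k-t)^2\le C\delta(k)^2\sum_{t\ge t_0}(t+1)\tau^{3t}\le C\tau^{2t_0}\delta(k)^2.\qquad\blacksquare
$$

### 3.2 A Model-free Leader

Set $\alpha=\mu/L_*^2$ and $\delta_i=(1-\alpha\mu/4)^{i-1}$. The leader uses a small constant $\sigma\le1/m$, a large integer constant $h$, and a large constant $C'\ge8$. Let $\bar\nu\ge0$ be the least integer with $h2^{\bar\nu}\ge C'n$. If $n$ is unknown, let $\bar\nu=\infty$. Put

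$$
h_i=h\,2^{\min\{\nu(i),\bar\nu\}},
$$

where $2^{\nu(i)}$ is the largest power of two dividing $i$. Start from $x_1=0$ and estimates $\hat p_t=0$. Epoch $i=1,2,\dots$ has four steps.

1. **Probe.** For $l=0,\dots,m$, play $x_{i,l}=x_i+\sigma\delta_i(e_1+\dots+e_l)$ for $h_i+1$ rounds. If the $t$-th of these rounds ($0\le t\le h_i$) is round $k$, record $F_{l,t}=J_k-\sum_{u\ge h_i}\hat p_u\Delta_{k-u}$. Write $F_l=F_{l,h_i}$.

2. **Descend.** Set $x_{i+1}=x_i-\frac{\alpha}{\sigma\delta_i}\sum_{l=1}^m(F_l-F_{l-1})e_l$.

3. **Refresh.** For $t\le h_i/4$ and $1\le l\le m$, set $\hat p_te_l=(F_{l,t}-F_l)/(\sigma\delta_i)$.

4. **Extrapolate, only if $\nu(i)\ge\bar\nu$.** Choose an $n$-dimensional model $(\hat N,\hat A,\hat B)$ with $\|\hat A\|\le q$ and $\|\hat N\hat A^t\hat B-\hat p_t\|\le C_*\delta_i\tau^{2t}$ for all $t\le h_i/4$. Set $\hat p_t=\hat N\hat A^t\hat B$ for $t>h_i/4$.

The constant $C_*$ is fixed in the proof. We count rounds only, and do not address the cost of computing the model in Step 4.

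**Lemma 2.** The constants can be chosen so that, at the start of every epoch $i$,

$$
\|x_i-\omega^*\|\le\delta_i,\qquad\|\hat p_t-p_t\|\le\delta_i\tau^t\quad\text{for all }t\ge h.\tag{3}
$$

*Proof.* For large $h$, (3) holds at $i=1$. Assume it holds up to epoch $i$. Let $\delta(k)$ be the scale of the epoch containing round $k$. Then $\delta(k-t)\le2^{1+t/h}\delta(k)$, so Lemma 1 applies throughout epoch $i$ when $h$ is large. The constants $C$ below do not depend on $\sigma$ or $h$.

By (3), using $\hat p_u$ in place of $p_u$ in Step 1 causes an error of at most $C\delta_i^2\tau^{h_i/2}$. Lemma 1 then gives

$$
|F_l-f_*(x_{i,l})|\le C\delta_i^2\tau^{h_i/2},\qquad
|F_{l,t}-f_*(x_{i,l})-\sigma\delta_ip_te_l|\le C\delta_i^2\tau^{2t},
$$

where the second bound is for $l\ge1$ and $t\le h_i/4$.

The gradient estimate in Step 2 thus has error at most $C(\sigma+\tau^{h/2}/\sigma)\delta_i$. Choose $\sigma$, and then $h$, so that this is at most $\mu\delta_i/4$. An exact gradient step multiplies the distance to $\omega^*$ by at most $1-\alpha\mu/2$. Hence $\|x_{i+1}-\omega^*\|\le\delta_{i+1}$.

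Step 3 has error at most $C_*\delta_i\tau^{2t}$, with $C_*=C/\sigma$. In particular, $(-N,A,B)$ is feasible in Step 4.

Take any feasible model and one component of the sequence $\tau^{-2t}(\hat N\hat A^t\hat B-p_t)$. Its generating function has the form $P(\zeta)/\prod_{j=1}^{2n}(1-\lambda_j\zeta)$, with $\deg P<2n$ and $|\lambda_j|\le\tau^2$. The first $2n$ terms determine $P$ and are bounded by $2C_*\delta_i$. Thus $|P|\le4n\,4^nC_*\delta_i$ on the unit circle. By Cauchy's estimate, the whole sequence is bounded by $e^{Cn}C_*\delta_i$. For large $C'$, Step 4 therefore has error at most $C_*\delta_i\tau^{3t/2}$ at every $t>h_i/4$.

So an update of $\hat p_t$ in any epoch $i'$ leaves an error of at most $C_*\delta_{i'}\tau^{3t/2}$. The initialization satisfies the same bound with $i'=0$. Each lag $t\ge h$ is updated at least once in every $8t/h$ epochs. At the start of epoch $i+1$ its error is thus at most $C_*2^{8t/h}\delta_{i+1}\tau^{3t/2}$. For large $h$, this is at most $\delta_{i+1}\tau^t$ for all $t\ge h$. $\blacksquare$

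### 3.3 A Family of Hard Followers

Fix a sufficiently large horizon $K$. It suffices to treat $m=1$ and $n=K(K+1)$, since further coordinates can be given decoupled quadratic costs.

**The chain.** For $X=(u_0,\dots,u_K)$ with $u_0=\omega$, let

$$
G(X)=\frac12\sum_{s=1}^Ku_s^2-\frac25\sum_{s=1}^Ku_{s-1}u_s-\frac1{10}u_K^2 .
$$

Its Hessian $E$ in $u=(u_1,\dots,u_K)$ has spectrum in $[1/5,9/5]$. The equilibrium for $\omega=\theta$ is $X^*(\theta)=(2^{-s}\theta)_{s=0}^K$. With $u_{K+1}:=u_K/2$, gradient descent reads

$$
u_s(k+1)=(1-\beta)u_s(k)+\tfrac{2\beta}5\big(u_{s-1}(k)+u_{s+1}(k)\big),\qquad1\le s\le K.\tag{4}
$$

Let $X_k$ be the state of this chain under the inputs $u_0(k)=\omega_k$, with $X_k=0$ for $k<0$. Define

$$
z^s_k=2^su_s(k+s)\quad(0\le s\le K),\qquad\Lambda=6/\beta .
$$

**Lemma 3.**

(a) For $0\le t\le s$ there is a linear form $P_{s,t}$ of norm at most $2^s$ such that $z^s_{k-t}=P_{s,t}X_k$ for all $k$, and $P_{s,t}X^*(\theta)=\theta$.

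(b) The map $(\omega_0,\dots,\omega_k)\mapsto(z^s_0,\dots,z^s_k)$ is linear, triangular and invertible. Moreover, $\max_{j\le k}|\omega_j|\le\Lambda^s\max_{j\le k}|z^s_j|$.

*Proof.* Applying (4) $s-t$ times expresses $u_s(k+s-t)$ through the coordinates of $X_k$, with nonnegative weights of sum at most one. This gives (a), and also triangularity.

Suppose $|u_s(j)|\le1$ for $j\le k+s$. By (4), the same holds for all $u_r$ with $r>s$. Solving (4) for its left neighbor gives $|u_{r-1}(j)|\le\frac5{2\beta}(|u_r(j+1)|+|u_r(j)|)+|u_{r+1}(j)|$. By downward induction, $|u_r(j)|\le\Lambda^{s-r}$ for $j\le k+r$. The case $r=0$ proves (b). $\blacksquare$

**Perturbations.** An *atom* of scale $r\in(0,1]$ is a smooth function $\varphi:\mathbb R^{K+1}\to\mathbb R$ with $\|\nabla^j\varphi\|\le r^{2-j}$ everywhere, for $j=0,1,2,3$. Let $\mathcal V$ be the space of finite combinations $\varphi=\sum_p\alpha_p\varphi_p$ of atoms, normed by $\|\varphi\|_{\mathcal V}=\inf\sum_p|\alpha_p|$. Write $\partial_\theta\varphi=\frac{d}{d\theta}\varphi(X^*(\theta))$.

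Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to one for $\|x\|\le1/2$ and to zero for $\|x\|\ge1$. Its first three derivatives have dimension-free bounds. For scalar $x$, put $\psi(x)=x\chi(x)$.

Given a representation of $\varphi$ with $\sum_p|\alpha_p|\le K^{-3}$ and scales $r_p$, add a coordinate $y$ and define

$$
G_\varphi(X,y)=G(X)+\tfrac12y^2-\sum_p\alpha_pr_p\sin(y/r_p)\varphi_p(X).
$$

The derivatives of the last sum up to order three are $\mathcal O(K^{-3})$. The follower consists of $K$ copies $v^{(i)}=(u^{(i)},y^{(i)})/K$. For $K$ such perturbations $\varphi^{(1)},\dots,\varphi^{(K)}$, set

$$
g=K^{-2}\sum_{i=1}^KG_{\varphi^{(i)}}(\omega,u^{(i)},y^{(i)}),\qquad
f=\tfrac12\big(\omega-\tfrac12\big)^2-K^{-2}\sum_{i=1}^Ky^{(i)}.\tag{5}
$$

Under (2), the pair $(u^{(i)},y^{(i)})$ performs gradient descent on $G_{\varphi^{(i)}}$ with step $\beta$. An unperturbed copy follows (4), with $y^{(i)}=0$.

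**Lemma 4.** Every problem (5) lies in $\mathcal P_n$. Consider one with $\varphi^{(i)}=0$ and solution $\theta$. Suppose $\|\varphi\|_{\mathcal V}<1$, $\varphi(X^*(\theta))=0$ and $\partial_\theta\varphi=\varepsilon>0$. Replace $\varphi^{(i)}$ by $tK^{-3}\varphi$, where $t\in[0,1]$.

(a) The solution moves continuously with $t$ and stays within $2K^{-5}\varepsilon$ of $\theta$. At $t=1$ it has moved by at least $K^{-5}\varepsilon/2$.

(b) If $\varphi(X_j)=0$ for $0\le j\le k$, then $v_0,\dots,v_{k+1}$ are unchanged.

*Proof.* The spectrum of $\nabla_{vv}^2g$ lies within $o(1)$ of $[1/5,9/5]$. The mixed Hessian is $\mathcal O(K^{-1/2})$, the third derivative is $\mathcal O(K^{-1})$, and $\nabla_vg(0,0)=o(1)$. This gives Assumption 1.

Let $Y_i(\omega)$ be the equilibrium value of $y^{(i)}$. Implicit differentiation shows that $Y_i'$ and $Y_i''$ are bounded. Hence $f_*''=1+\mathcal O(1/K)$ and $f_*'(1/2)=\mathcal O(1/K)$. This gives Assumption 2.

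At a point $(X,0)$ with $\varphi(X)=0$, the perturbation leaves the gradient unchanged. This proves (b). It also shows that the equilibrium at $\omega=\theta$ is unchanged. There the Hessian changes only in its mixed $(X,y)$ block, by $-\nabla\varphi^{(i)}$. Differentiating the optimality conditions yields

$$
Y_i'(\theta)=\frac{\partial_\theta\varphi^{(i)}}{1-(\nabla_u\varphi^{(i)})^\top E^{-1}\nabla_u\varphi^{(i)}}=(1+o(1))\,tK^{-3}\varepsilon .
$$

The new problem has $f_*'(\theta)=-K^{-2}Y_i'(\theta)$, which proves (a). $\blacksquare$

In (5), $\nabla_vf$ is constant. The approximate hypergradient $\nabla_\omega f-\nabla^2_{\omega v}g[\nabla^2_{vv}g]^{-1}\nabla_vf$ is therefore globally Lipschitz. Thus these problems also meet the assumptions of Li et al. (2024), with absolute constants.

### 3.4 The Adversary

Fix a state-feedback leader, and consider rounds $0,\dots,K-1$. The adversary works in stages. During stage $i$, the perturbations $\varphi^{(1)},\dots,\varphi^{(i-1)}$ are fixed and the others are zero. Denote the current solution by $\theta_i$, and put $\varepsilon_i=K^{-10i}$. Stage $i$ begins after round $k_{i-1}$, where $k_0=-1$ and $\theta_1=1/2$.

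**Forbidden values.** Let $\mathcal T$ be the set of powers of two in $[K^{0.9},K^{0.95}]$. Fix $i\ge2$ and write $k=k_{i-1}$. A *continuation* is any input sequence that agrees with the leader's inputs through round $k$. For $T\in\mathcal T$, associate with it

$$
H=\big(z^{2T}_{j-t}-z^{2T}_{j-t-1}\big)_{k<j\le k+2T,\ 0\le t<T},\qquad\eta=\varepsilon_i(10\Lambda)^{-2T}.\tag{6}
$$

Call the continuation *$T$-degenerate* if all entries of $H$ lie in $[-1,1]$ and $\det(I+\eta^{-2}H^\top H)\le e^{T^2}$. The forbidden set $\mathcal F_i$ consists of the following numbers.

- **(F1)** All $z^s_j$ with $0\le s\le K$ and $j\le k$. These include all past inputs.
- **(F2)** For each $1\le s\le K$ and $p\ge1$, the inputs in rounds $k+1,\dots,K-1$ of the continuation determined by $z^s_j=z^s_{j-p}$ for all $j>k$. It exists by Lemma 3(b), and all $p\ge K$ give the same values.
- **(F3)** For each $T\in\mathcal T$ that admits a $T$-degenerate continuation, the inputs in rounds $k+1,\dots,K-1$ of one such continuation, chosen once.

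This set depends only on inputs already played, and $|\mathcal F_i|\le2K^3$. The adversary will ensure that

$$
\operatorname{dist}(\theta_i,\mathcal F_i)\ge K\varepsilon_i\quad(i\ge2),\qquad|\theta_{i'}-\theta_i|\le\varepsilon_i\quad(i'\ge i).\tag{7}
$$

**Ending a stage.** Stage $i$ is *open at round $k$* if there is a witness $\varphi\in\mathcal V$ with

$$
\|\varphi\|_{\mathcal V}<1,\qquad\partial_{\theta_i}\varphi=\varepsilon_i,\qquad\varphi(X^*(\theta_i))=0,\qquad\varphi(X_j)=0\quad(0\le j\le k).
$$

By (F1), it is open at $k_{i-1}$: take $\varphi=K^{-1}r^2\psi((u_0-\theta_i)/r)$ with $r=K\varepsilon_i$.

Let $k_i\le K-1$ be the first round at which the stage is not open, if there is one. The stage is then *completed*, and consists of rounds $k_{i-1}+1,\dots,k_i$. The adversary applies Lemma 4 to copy $i$, using a witness from round $k_i-1$. This preserves $v_0,\dots,v_{k_i}$, and hence $\omega_0,\dots,\omega_{k_i}$.

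The attainable solutions fill an interval of length at least $K^{-5}\varepsilon_i/2$. The points within $K\varepsilon_{i+1}$ of $\mathcal F_{i+1}$ have measure at most $4K^{-6}\varepsilon_i$. So $\theta_{i+1}$ can be chosen to satisfy the first part of (7). The second part follows from Lemma 4(a).

It remains to bound the number of completed stages. We first show that completing a stage forces an approximate linear recurrence on many functions of the trajectory. For $1\le s\le K/2$, put $Z^s_j=(z^{2s}_j,\dots,z^{2s}_{j-s})$.

**Lemma 5.** Each completed stage $i$ contains a round $a_i$, its *anchor*, with

$$
\|X_{a_i}-X^*(\theta_i)\|<K\varepsilon_i/2.\tag{8}
$$

There is also a sequence $\gamma^{(i)}$, supported on $[-1,k_i]$, with the following properties.

(a) $|\gamma^{(i)}_j|\ge1/(K^3\varepsilon_i)$ for some round $j$ of stage $i$.

(b) Let $\Phi$ be $\chi$, or $\psi$ applied to one coordinate. Let $\phi_j=r^2\Phi((Z^s_j-\bar Z)/r)$, where $0<r\le1$ and $\bar Z$ is any vector. Then

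$$
\Big|\sum_j\gamma^{(i)}_{j+t}\,\phi_j\Big|\le e^{Cs}\varepsilon_i\qquad(0\le t<s).
$$

*Proof.* The stage is not open at $k_i$. Hence $\partial_{\theta_i}$ has norm at most $\varepsilon_i$ on the subspace of functions vanishing at $X^*(\theta_i),X_0,\dots,X_{k_i}$. By the Hahn–Banach theorem, there are weights $w_*,w_0,\dots,w_{k_i}$ such that

$$
\Big|\partial_{\theta_i}\varphi-w_*\varphi(X^*(\theta_i))-\sum_jw_j\varphi(X_j)\Big|\le\varepsilon_i\|\varphi\|_{\mathcal V}\qquad(\varphi\in\mathcal V).\tag{9}
$$

Set all other $w_j$ to zero, and let $\gamma^{(i)}_j=w_j-w_{j+1}$.

Test (9) on $r(u_0-\theta_i)\chi((X-X^*(\theta_i))/r)$, with $r=K\varepsilon_i/2$. This function has norm at most $C$, derivative $\partial_{\theta_i}$ equal to $r$, and absolute value at most $r^2$. It follows that some round $a_i$ satisfies (8) and $|w_{a_i}|\ge1/(2Kr)$. By (F1), this round lies in stage $i$. Since $w_{a_i}=\sum_{j\ge a_i}\gamma^{(i)}_j$, we obtain (a).

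For $0\le t\le s$, Lemma 3(a) gives $\phi_{j-t}=\varphi_t(X_j)$ for a function $\varphi_t$ of norm at most $e^{Cs}$. All the $\varphi_t$ agree on the line of equilibria. Applying (9) to $\varphi_t-\varphi_{t+1}$ proves (b). $\blacksquare$

The following determinant estimate is used twice. Its proof uses the central index of a power series, as in Wiman–Valiron theory.

**Lemma 6.** Let $(x_u)_{u\in\mathbb Z}$ vanish for $u<0$ and satisfy $|x_u|\le\exp(K^{1.01})$. Suppose $|x_u|\ge1$ for some $u\le K^{0.05}$. Then there is $0\le d\le K^{0.32}$ such that, for every $\ell\ge1$,

$$
\big|\det(x_{d+u-t})_{0\le t,u<\ell}\big|\ge\exp(-K^{0.76}\ell).
$$

*Proof.* For $\lambda\in[K^{0.7},2K^{0.7}]$, let $d(\lambda)$ be the least maximizer of $|x_u|e^{-\lambda u}$. The maximum is at least $\exp(-2K^{0.75})$, so $d(\lambda)\le K^{0.32}$. The function $d(\cdot)$ is nonincreasing and integer-valued. Hence some $\lambda$ has $d(\lambda-2)=d(\lambda+2)=:d$, and then

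$$
|x_u|e^{-\lambda(u-d)}\le|x_d|e^{-2|u-d|}\quad\text{for all }u.
$$

A diagonal similarity therefore turns the matrix into $x_d(I+V)$, where every absolute row sum of $V$ is below $1/2$. Its determinant has modulus at least $(|x_d|/2)^\ell$, and $|x_d|\ge\exp(-2K^{0.75})$. $\blacksquare$

Call a completed stage *short* if it has at most $K^{0.05}$ rounds. Put $M=\lceil K^{0.7}\rceil$. Divide time into consecutive *blocks*, where block $b$ ends with the $(bM)$-th short stage, and ignore any remainder. The length $\ell_b$ of block $b$ is at least $M$, so there are at most $K^{0.3}$ blocks. Write $\varepsilon(j)=\varepsilon_i$ when round $j$ is in stage $i$, and $\varepsilon(j)=\varepsilon_1$ for $j<0$.

**Lemma 7.**

(a) For completed stages $2\le i<i'$, we have $k_{i'}-k_{i-1}\ge(i'-i)\log K$.

(b) Let stage $i\ge2$ be short, let $T\in\mathcal T$, and suppose $k_{i-1}+2T<K$. Then the leader's actual continuation from $k_{i-1}$ is not $T$-degenerate.

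(c) Let round $k$ lie in block $b\ge2$, and let $2\ell_b\le s\le K/2$. Then $\|Z^s_k-Z^s_j\|\ge e^{-C_1s}\varepsilon(j)$ for every integer $j<k$.

*Proof.* (a) Put $s=a_{i'}-k_{i-1}$. By Lemma 3(a) and (8), $|z^s_{k_{i-1}}-\theta_{i'}|\le2^sK\varepsilon_{i'}$. By (F1) and (7), the same quantity is at least $K\varepsilon_i/2$. Take logarithms.

(b) Write $k=k_{i-1}$, and take two degenerate continuations with matrices $H$ and $H'$. Let $\varrho_j$ be the difference of their increments $z^{2T}_j-z^{2T}_{j-1}$. It vanishes for $j\le k$.

Suppose $|\varrho_j|\ge e^{2T}\eta$ for some $j\le k+K^{0.05}$. Apply Lemma 6 to $x_u=\varrho_{k+1+u}/(e^{2T}\eta)$ for $0\le u<2T$, extended by zero. It gives a $T\times T$ minor of $(H-H')/\eta$ with modulus at least $\exp(2T^2-K^{0.76}T)$. Recall that $\det(I+P+P')\le\det(I+P)\det(I+P')$ for positive semidefinite $P,P'$. Together with the Cauchy–Binet formula, this yields

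$$
e^{4T^2-2K^{0.76}T}\le\det\big(I+\eta^{-2}(H-H')^\top(H-H')\big)\le4^Te^{2T^2},
$$

which is impossible.

By Lemma 3(b), the two input sequences therefore differ by at most $\Lambda^{2T}Ke^{2T}\eta<K\varepsilon_i/2$ throughout stage $i$. If the actual continuation were degenerate, $\omega_{a_i}$ would be this close to a value in (F3). That contradicts (7) and (8).

(c) Let $\delta=\|Z^s_k-Z^s_j\|$, $p=k-j$ and $z=z^{2s}$. Let $i$ be the last stage of block $b-1$. Its rounds lie in $[k-s,k]$, so $|z_t-z_{t-p}|\le\delta$ throughout that stage. There, $z$ is within $K\delta$ of the periodic continuation in (F2). Comparing inputs at $a_i$, by Lemma 3(b), (7) and (8), gives $\delta\ge\Lambda^{-2s}\varepsilon_i/2$. This suffices if $\varepsilon(j)\le8^s\varepsilon_i$.

Otherwise $\varepsilon(j)=\varepsilon_{i'}>8^s\varepsilon_i$ for some $i'<i$. Since $a_i-p\le j\le k_{i'}$, (F1) and (7) give $|z_{a_i-p}-\theta_i|\ge K\varepsilon_{i'+1}/2$. On the other hand, $|z_{a_i}-\theta_i|\le4^sK\varepsilon_i\le K\varepsilon_{i'+1}/4$. Thus $\delta\ge K^{-9}\varepsilon(j)/4$, which suffices because $s\ge M$. $\blacksquare$

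### 3.5 The Cost of One Time Scale

We now estimate one determinant in two ways. Short blocks supply many recurrences, which make it small. Nondegeneracy makes it large.

**Lemma 8.** There is a constant $C_2$ with the following property. For $T\in\mathcal T$, put $W=2\lceil C_2T/(M\log K)\rceil$. Any $W$ consecutive blocks that do not include block 1 satisfy

$$
\sum_b\min\{\ell_b,T\}^2\ge cT^2.
$$

*Proof.* We may assume that all these blocks have $\ell_b\le T$. Let $\mathcal W$ be their set of rounds and $k_+$ its last element. Write $\ell(j)$ for the length of the block containing $j$, and put

$$
Q=\sum_b\ell_b^2=\sum_{j\in\mathcal W}\ell(j).
$$

*Step 1: bounding the recurrence coefficients.* Let $s\in[M,2T]$ be a power of two. Give each $j\in\mathcal W$ the open ball with center $Z^s_j$ and radius $\frac12e^{-C_1s}\varepsilon(j)$. Call $j$ *$s$-crowded* if this ball contains $Z_k^s$ for some other $k\le k_+$. Call $j$ *light* if $2\ell(j)\le s$.

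By Lemma 7(c), the balls of light rounds are disjoint. Such a ball contains no point from an earlier round or from another light round. So each crowded light round can be charged to its own non-light round in $\mathcal W$. Hence at most $2|\{k\in\mathcal W:2\ell(k)>s\}|$ rounds are $s$-crowded.

Let $s_j$ be the largest $s$ for which $j$ is crowded, or zero if there is none. Summing over powers of two gives

$$
s_j\le T,\qquad\sum_{j\in\mathcal W}s_j\le8Q.\tag{10}
$$

Let $i$ be the last stage of a block $b$ in the window, and fix $j\in\mathcal W$. Take the least power of two $s$ with $s\ge\ell_b$ and $s>s_j$. Then $s\le2T$, $s\le2(\ell_b+s_j)$, and $j$ is not $s$-crowded. Apply Lemma 5(b) to the cutoff $\chi$ on the ball of $j$. Only one term survives, and

$$
|\gamma^{(i)}_{j+t}|\,\varepsilon(j)^2/\varepsilon_i\le e^{C_3(\ell_b+s_j)}\qquad(0\le t<\ell_b).\tag{11}
$$

*Step 2: a matrix of recurrences.* For the same $b$ and $i$, let $x_u=K^3\varepsilon_i\gamma^{(i)}_{k_i-u}$ for $0\le u<\ell_b$, extended by zero. Stage $i$ is short, so Lemma 5(a) and (11) allow us to apply Lemma 6. Let $d$ be the resulting index. Assign to block $b$ the $\ell_b-d$ *recurrence rows*

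$$
\big(\gamma^{(i)}_{j+t}\,\varepsilon(j)^2/\varepsilon_i\big)_{j\in\mathcal W},\qquad0\le t<\ell_b-d,
$$

and the $d$ *unit rows* that select its last $d$ rounds. Over all blocks, these rows form a square, block triangular matrix $\Gamma$. It has at most $K^{0.62}$ unit rows.

In a diagonal block, expand along the unit rows and index the remaining columns by $j=k_i-d-u$. The remaining entries are $x_{d+u-t}\,\varepsilon(j)^2/(K^3\varepsilon_i^2)$, and $\varepsilon(j)\ge\varepsilon_i$. Lemma 6 gives

$$
|\det\Gamma|\ge\exp(-2K^{1.76}).\tag{12}
$$

*Step 3: the upper estimate.* Let $i_0$ be the first stage in $\mathcal W$. Put $R=K\varepsilon_{i_0}$, $z=z^{2T}$ and

$$
\zeta_j=R^2\psi\big((z_j-\theta_{i_0})/R\big).
$$

By (F1), $\zeta_j=0$ before $\mathcal W$. Define the matrix

$$
S_{j,t}=e^{-C_4T}\,\frac{\zeta_{j-t}-\zeta_{j-t-1}}{\varepsilon(j)^2},\qquad j\in\mathcal W,\quad0\le t<T.
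$$

For each $0\le t\le T$, the sequence $j\mapsto\zeta_{j-t}$ has the form required in Lemma 5(b), with $s=T$. So, for a constant $C_4$ independent of $C_2$, all entries of $\Gamma S$ in recurrence rows have modulus at most one. Entries in unit rows have modulus at most $\exp(K^{1.01})$, because $\varepsilon(j)\ge K^{-10K}$.

Let $D=\operatorname{diag}(e^{-C_3s_j})$. By (11), a recurrence row of $\Gamma[D\ \ S]$ from block $b$ has norm at most $\sqrt{2K}e^{C_3\ell_b}$. A unit row has norm at most $\sqrt{2K}\exp(K^{1.01})$. Hadamard's inequality yields

$$
(\det\Gamma)^2\det(D^2+SS^\top)\le\exp(2C_3Q+3K^{1.63}).
$$

Since $D\preceq I$, (10) gives

$$
\det(D^2+SS^\top)=\det(D^2)\det(I+S^\top D^{-2}S)\ge e^{-16C_3Q}\det(I+S^\top S).
$$

Combining these bounds with (12), we obtain

$$
\log\det(I+S^\top S)\le18C_3Q+K^{1.77}.\tag{13}
$$

*Step 4: the lower estimate.* Now let $i$ be the last stage of the $(W/2)$-th block of the window. Each half of the window has at least $C_2T/\log K$ stages. For large $C_2$, the definition of $\varepsilon_i$ and Lemma 7(a) give

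$$
\varepsilon_i\le e^{-C_2T}\varepsilon_{i_0},\qquad k_+\ge k_{i-1}+4T.
$$

Every stage in the window has at most $T$ rounds. So for each $j\in[k_{i-1}-T,k_{i-1}+2T]$, the interval $[j,j+2T]$ contains the anchor of some stage $i'\ge i$. Lemma 3(a), (7) and (8) imply

$$
|z_j-\theta_{i_0}|\le4^TK\varepsilon_i+\varepsilon_{i_0}\le R/2.
$$

Thus $\zeta_j=R(z_j-\theta_{i_0})$ for all these $j$, and the matrix $H$ in (6) has entries in $[-1,1]$.

The rows $k_{i-1}<j\le k_{i-1}+2T$ of $S$ are therefore the rows of $H$, multiplied by

$$
e^{-C_4T}R/\varepsilon(j)^2\ge e^{(C_2-C_4)T}/\varepsilon_i\ge1/\eta,
$$

provided $C_2$ is large. By Lemma 7(b),

$$
\det(I+S^\top S)\ge\det(I+\eta^{-2}H^\top H)>e^{T^2}.
$$

Since $T^2\ge K^{1.8}$, comparison with (13) gives $Q\ge cT^2$. $\blacksquare$

### 3.6 Putting Things Together

**Theorem 1.** There are constants $c,C,K_0>0$, depending only on $m,\mu,L,\beta$, such that the following hold.

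(a) For every $n$ there is a deterministic cost-feedback leader that satisfies, on every problem in $\mathcal P_n$ and for every $k\ge0$,

$$
\|\omega_k-\omega^*\|+\|v_k-v^*\|\le C\exp\Big(-\frac{ck}{\log(2+\min\{k,n\})}\Big).
$$

A single leader that does not know $n$ attains this bound with $k$ in place of $\min\{k,n\}$.

(b) Let $K\ge K_0$ and $n\ge2K^2$. There is a convex quadratic $f$ such that, for every deterministic state-feedback leader, some problem $(f,g)\in\mathcal P_n$ has

$$
\|\omega_K-\omega^*\|\ge\exp(-CK/\log K).
$$

*Proof.* (a) By Lemmas 1 and 2, the error throughout epoch $i$ is at most $C\delta_i\le Ce^{-ci}$. Among the first $i$ epochs, at most $i2^{-\nu}$ have hold parameter $h2^\nu$. These $i$ epochs therefore take at most

$$
2(m+1)h\,i\,\big(1+\min\{\log_2i,\bar\nu\}\big)
$$

rounds. If round $k$ lies in epoch $i$, then $i\le k+1$, and hence $i\ge ck/\log(2+\min\{k,n\})$. Taking $\bar\nu=\infty$ gives the last claim.

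(b) Let $I$ be the number of completed stages. We claim that $I\le CK/\log^2K$, and may assume $I\ge K/\log^2K$.

At most $K^{0.95}$ stages are not short, so there are at least $I/(2M)$ blocks. For each $T\in\mathcal T$, these contain at least $cI\log K/T$ disjoint windows of the kind in Lemma 8. Consequently

$$
\sum_b\frac{\min\{\ell_b,T\}^2}{T}\ge cI\log K\qquad(T\in\mathcal T).
$$

For any $\ell>0$, the sum of $\min\{\ell,T\}^2/T$ over all powers of two $T$ is at most $4\ell$. Also $|\mathcal T|\ge c\log K$. Summing over $T$ gives

$$
4K\ge4\sum_b\ell_b\ge cI\log^2K,
$$

which proves the claim.

In particular, copy $I+1$ exists and is unperturbed. Stage $I+1$ is open at round $K-1$. Lemma 4 then supplies two problems with the same $f$ and the same $v_0,\dots,v_K$, whose solutions are at least $K^{-5}\varepsilon_{I+1}/2$ apart. The leader plays the same $\omega_K$ on both. On one of them its error is at least $K^{-10I-15}/4\ge\exp(-CK/\log K)$. $\blacksquare$

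Since $\omega_K$ is an arbitrary function of the observations, part (b) also covers any estimate that the leader reports without playing it.

**Corollary 1.** On $\mathcal P_n$, some cost-feedback leader achieves $\|\omega_k-\omega^*\|\le C\rho^k$ with $\rho=1-c/\log(2+n)$. Conversely, let $n$ be large, and suppose a deterministic state-feedback leader guarantees $\|\omega_k-\omega^*\|\le\exp(n^{1/3})\rho^k$ for all $k$ and all problems in $\mathcal P_n$. Then $\rho\ge1-C/\log n$.

*Proof.* The first claim follows from Theorem 1(a). For the second, apply Theorem 1(b) with $K=\lfloor\sqrt{n/2}\rfloor$. It gives $\log(1/\rho)\le C/\log K+n^{1/3}/K\le C/\log n$. $\blacksquare$

## 4. Conclusion

We have determined how fast a deterministic leader can solve an SC-SC bilevel problem against an unknown gradient-descent follower. With the follower's Hessians, the single-loop method converges linearly in every dimension. Without a model, the optimal dimension-free error is $\exp(-\Theta(k/\log k))$, and observing the full state does not improve this order over observing only the cost. The logarithm counts the dyadic time scales of the follower's transient, each of which must be measured again as the leader approaches the solution. Randomized leaders, measurement noise, and the optimal dependence on the condition numbers are not covered by our results.
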